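# The Exploration Needed to Stop a Two-Armed Bandit Experiment with Design-Based Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Managers who run bandit experiments want to send few customers to the inferior treatment and to stop once the sign of the effect is established. The Mixture Adaptive Design (MAD) of Liang and Bojinov guarantees finite stopping, with asymptotic validity, by forcing a coin-flip assignment at time $t$ with probability $\delta_t=\omega(t^{-1/4})$. We determine how much forced exploration finite stopping requires. We consider two treatments, demand nonasymptotic coverage for every fixed sequence of potential outcomes in $[0,1]$, and allow the analyst to randomize. For nonincreasing $\delta_t$ and level $\alpha<1/2$, finite stopping can be guaranteed for every bandit algorithm, whenever the Average Treatment Effect (ATE) has a nonzero limit, if and only if $\sum_t t\delta_t^2=\infty$. The same method covers units that have not yet entered the experiment: for the ATE of the next $h_t$ units, under mild growth conditions on $h_t$, the criterion is $\sum_t h_t\delta_t^2=\infty$. Finally, Thompson sampling with uniform priors needs no forced exploration. We give a design-based confidence sequence that stops almost surely under this algorithm when outcomes are i.i.d. Bernoulli with distinct means in $(0,1)$. It uses $\exp(\alpha^{-1+o(1)})$ units as $\alpha\to0$, and no design-based confidence sequence achieves a better exponent.

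## 1 Introduction

Firms use experiments to learn whether a change helps their customers. Two tools limit the damage when it does not. A bandit algorithm shifts traffic away from the worse treatment, and a confidence sequence (CS) lets the manager stop as soon as the evidence is sufficient. These tools interfere with each other. Customer behavior drifts, and a bandit that has nearly abandoned an arm learns little about what that arm would have done for recent customers.

Liang and Bojinov (2023) reconcile the two with the MAD, which overrides the bandit by a fair coin with probability $\delta_t$. Their analysis is design-based, so it needs no model for the outcomes. For $\delta_t=\omega(t^{-1/4})$ they obtain a shrinking asymptotic CS, which excludes zero in finite time if the ATE has a nonzero limit. This schedule overrides the bandit $\omega(n^{3/4})$ times among the first $n$ customers, whereas a good bandit makes only $O(\log n)$ inferior assignments.

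Their work raises three questions.

1. How much forced exploration does finite stopping require?
2. Can the conclusion be extended to the customers who arrive after the experiment? Liang and Bojinov caution that, under drift, excluding zero need not indicate a lasting effect.
3. Their CS fails in simulations of unmodified Thompson sampling. Would every method fail there?

### 1.1 Our Contributions

We answer these questions for two treatments and outcomes in a known bounded range.

**The exploration threshold.** For nonincreasing $\delta_t$ and $\alpha<1/2$, the finite stopping guarantee is attainable with nonasymptotic coverage if and only if $\sum_t t\delta_t^2=\infty$ (Theorem 1). A smooth schedule with $O(\sqrt{\log n})$ forced assignments therefore suffices. Methods that remain valid when outcomes react to past assignments cannot reach this threshold (Theorem 2). The usual martingale constructions are of that kind.

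**Future units.** Randomizing the stopping time gives intervals for the ATE of the next $h_t$ units whose coverage needs no assumption linking the future to the past. For $h_t$ satisfying the growth conditions of Section 3, the corresponding threshold is $\sum_t h_t\delta_t^2=\infty$ (Theorem 1).

**Unmodified Thompson sampling.** We construct a CS that is valid for every design and every outcome sequence. Under Thompson sampling with uniform priors and i.i.d. Bernoulli outcomes with distinct means in $(0,1)$, it stops almost surely. Its stopping time is $\exp(\alpha^{-1+o(1)})$, and we prove a matching lower bound (Theorem 3). In this setting, mixing is unnecessary for finite stopping, but polynomial mixing reduces the stopping time to a power of $\log(1/\alpha)$.

Our confidence sequences are randomized and are informative only at a sparse set of times. We do not claim that they shrink at all times.

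Section 2 reviews related work, and Section 3 states the problem. Section 4 gives the procedures and Section 5 their guarantees. Section 6 discusses the choice of $\delta_t$, and Section 7 concludes. Proofs are in the Supplementary Material.

## 2 Background and Related Work

### 2.1 Inference and Exploration in Bandit Experiments

Molitor and Gold (2025) add covariate adjustment to the MAD under the original condition on $\delta_t$. Wang et al. (2025) allow interference and obtain an asymptotic CS for $\delta_t=t^{-\kappa}$ with $\kappa<1/2$. Li and Zhao (2026) develop design-based large-sample theory for adaptive experiments. These papers give sufficient conditions on the assignment probabilities. Sahu and Wells (2026) find the minimax regret cost of inference on the current effect when the drift obeys a known smoothness bound.

For unmodified Thompson sampling, Deliu et al. (2021) build a test from the assignment probabilities. Han (2026) and the preprint *Limit laws for Beta-Bernoulli multi-armed bandits with Thompson sampling* describe the algorithm's long-run dynamics. These works assume i.i.d. rewards, while our coverage holds for arbitrary outcomes. We prove the facts about the dynamics that we need. Our lower bounds reverse the order of the arms on a poorly sampled stretch of time, a device used by Auer and Chiang (2016) and Abbasi-Yadkori et al. (2018).

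### 2.2 Anytime-Valid Inference

Finite stopping is the power-one property of Robbins (1970). Howard et al. (2021) and Ham et al. (2022) construct design-based CSs with propensities bounded away from zero. Waudby-Smith et al. (2024) obtain nonasymptotic CSs for time-varying targets without that restriction.

Acting at a random time to defeat an arbitrary sequence goes back to the Big Match of Blackwell and Ferguson (1968). Drucker (2013) and Qiao and Valiant (2019) use it to predict future averages of a sequence whose past is fully observed. We borrow this idea. The new difficulty is that almost none of the inferior arm's past is observed. Our accounting also draws on alpha-investing (Foster and Stine 2008) and on betting (Waudby-Smith and Ramdas 2024).

## 3 Problem Setting

Unit $t=1,2,\dots$ has potential outcomes $Y_t(0),Y_t(1)\in[0,1]$ and effect $\tau_t=Y_t(1)-Y_t(0)$. We call the full sequence of potential outcomes the *table* and treat it as fixed. The analyst observes the assignment $W_t\in\{0,1\}$ and the outcome $Y_t=Y_t(W_t)$.

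Let $H_t=(W_i,Y_i)_{i\le t}$. A *design* specifies the propensities $p_t(w)=\mathbb P(W_t=w\mid H_{t-1})$, which the analyst knows. Given an algorithm $\mathcal A$ and a deterministic sequence $\delta_t\in(0,1]$, the MAD is the design

$$p_t(w)=\delta_t/2+(1-\delta_t)\,p^{\mathcal A}_t(w).$$

We regard the experiment as running forever, so that stopping only truncates the record.

For a finite interval $J$ of units, let $\tau(J)=|J|^{-1}\sum_{i\in J}\tau_i$. The target $\theta_t$ is one of two averages, each over $h_t$ units.

* The **running ATE** is $\bar\tau_t=\tau((0,t])$, with $h_t=t$. This is the target of Liang and Bojinov.
* The **deployment ATE** is $\tau((t,t+h_t])$. Here $h_t$ is a nondecreasing sequence of positive integers with $h_t/\log t\to\infty$ and $h_{t+h_t}=O(h_t)$. Examples are $h_t=100t$ and $h_t=\lceil t^b\rceil$ for $0<b\le1$.

**Definition 1.** An *exact CS* at level $\alpha$ for a given design is a sequence of intervals $I_t$, each computed from $H_t$ and the analyst's own independent randomness, such that for every table
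$$\mathbb P(\theta_t\in I_t\text{ for all }t)\ge1-\alpha .$$
Its stopping time is $T=\inf\{t:0\notin I_t\}$.

The probability is over the assignments and the analyst's randomness. By averaging, coverage also holds when the table is drawn at random before the experiment.

## 4 Randomized Reporting Rules

Both of our rules divide time into windows and decide at random, before each window begins, whether to make a claim about it. Every window is checked afterwards, whether or not a claim was made. A table with many misleading windows thereby lowers the probability of later claims.

### 4.1 The Pair Rule

Suppose the propensities are positive. For a candidate effect $x\in[-1,1]$, define

$$G_i^+=\frac12\left[1-x+\frac{W_iY_i}{p_i(1)}+\frac{(1-W_i)(1-Y_i)}{p_i(0)}\right],\qquad
G_i^-=\frac12\left[1+x+\frac{W_i(1-Y_i)}{p_i(1)}+\frac{(1-W_i)Y_i}{p_i(0)}\right].$$

These variables are nonnegative and have conditional means $1\pm(\tau_i-x)/2$. Given deterministic windows $J_k=(t_{k-1},t_k]$, put

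$$X_k(x)=\frac1{|J_k|^2}\sum_{i,j\in J_k,\ i\ne j}G_i^+G_j^-,\qquad d_k(x)=\frac{(\tau(J_k)-x)^2}{4}.$$

The statistic $X_k(x)$ estimates $1-d_k(x)$.

Fix a level $\alpha$ and an accuracy $\epsilon\in(0,1)$, and set

$$\eta=\alpha\epsilon^2/8,\qquad \lambda_k=\min\{1,|J_k|\delta_{t_k}\},\qquad\gamma_k=\eta\lambda_k^2/1000 .$$

Let $\mathcal X\subset[-1,1]$ be a finite grid within distance $\sqrt\eta$ of every point of $[-1,1]$. Each candidate $x\in\mathcal X$ starts with wealth $R_0(x)=\eta/|\mathcal X|$, and

$$q_k(x)=\frac{\gamma_kR_{k-1}(x)}{\max\{1,\gamma_k\sum_{x'}R_{k-1}(x')\}},\qquad R_k(x)=R_{k-1}(x)+q_k(x)\,\big(X_k(x)-1+\eta\big).$$

Just before window $k$, if nothing has been selected yet, the rule selects $(k,x)$ with probability $q_k(x)$. Let $(K,\hat x)$ be the selection, with $K=\infty$ if there is none. The rule claims that $|\tau(J_K)-\hat x|\le\epsilon$. Wealth thus sets the probability of making a claim and is never compared with a rejection threshold.

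### 4.2 A Sign Rule That Requires No Mixing

Let $a_k=\lceil3\exp((\log k)^{2/3})\rceil$, $t_0=1$, $t_k=a_k^2t_{k-1}$ and $J_k=(t_{k-1},t_k]$. The *leader* $w_k$ is the arm assigned more often before $J_k$, with ties going to arm 1. Let $\hat\mu_k$ be its sample mean at that point. For $s\in J_k$, define

$$Z_s=\begin{cases}(Y_s-\hat\mu_k)/p_s(W_s)&\text{if }W_s=w_k,\\ (\hat\mu_k-Y_s)/p_s(W_s)&\text{otherwise.}\end{cases}$$

Window $k$ *passes* if all three of the following hold, and *fails* otherwise.

* **(P1)** Both propensities are at least $1/(a_kt_k)$ throughout $J_k$.
* **(P2)** $\sum_{t_{k-1}<s\le u}Z_s\ge-t_k/a_k$ for every $u\in J_k$.
* **(P3)** $|Z_s|\ge20t_k/a_k$ for some $s\in J_k$.

Let $F_k$ be the number of failures among the first $k$ windows. Before window $k$, toss a coin whose probability of heads is

$$q_k=\alpha\,a_k^{-2}\,2^{-F_{k-1}-1}.$$

On heads, set $I_{t_k}=(0,1]$ if $w_k=1$ and $I_{t_k}=[-1,0)$ if $w_k=0$. At all other times, set $I_t=[-1,1]$.

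## 5 Theoretical Guarantees

### 5.1 The Exploration Threshold

**Theorem 1.** *Consider the MAD with nonincreasing $\delta_t$. Let $\alpha\in(0,1/2)$, and let $\theta_t$ be either target of Section 3.*

*(a) Suppose $\sum_th_t\delta_t^2=\infty$. There is a procedure that is an exact CS for every algorithm $\mathcal A$ and has the following property. For every $\mathcal A$ and every table with $\theta_t\to\theta_\infty$, almost surely each neighborhood of $\theta_\infty$ contains $I_t$ for infinitely many $t$. In particular, $\mathbb P(T<\infty)=1$ if $\theta_\infty\neq0$.*

*(b) Suppose $\sum_th_t\delta_t^2<\infty$, and let $\mathcal A$ always choose arm 1. For every exact CS there is a binary table with $\theta_t\to\theta_\infty>0$ and $\mathbb P(T=\infty)>0$.*

Informally, the series counts pairs of forced assignments that are close enough to share a window. One control observation per window cannot distinguish variation between windows from variation within them. Two can, and infinitely many such pairs suffice even when almost all windows contain no control unit.

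Convergence of $\theta_t$ is used only for stopping and plays no role in coverage. In part (b), the failure already occurs for i.i.d. Bernoulli outcomes under which $\mathcal A$ always chooses the better arm.

### 5.2 The Role of Fixed Potential Outcomes

Call outcomes *responsive* if $(Y_t(0),Y_t(1))$ may depend on $H_{t-1}$. A coverage proof that uses only boundedness and the conditional unbiasedness of each unit's estimate applies to responsive outcomes too.

**Theorem 2.** *Suppose $\sum_tt^{m-1}\delta_t^m<\infty$ for some integer $m\ge2$. Let $\alpha<1/2$, and let $\mathcal A$ always choose arm 1. If a CS for the running ATE has coverage $1-\alpha$ under the MAD for all responsive outcomes, then $\mathbb P(T=\infty)>0$ for some fixed table whose running ATE has a positive limit.*

For $\delta_t=1/(t\log^\kappa(et))$ with $0<\kappa\le1/2$, finite stopping is therefore possible, but no CS of this kind can guarantee it. The pair rule uses the fact that observing one unit does not alter the potential outcomes of a later one.

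### 5.3 Thompson Sampling Without Mixing

By Thompson sampling we mean the Beta–Bernoulli algorithm with independent uniform priors. It is the unmixed baseline in the main simulations of Liang and Bojinov.

**Theorem 3.** *(a) The sign rule is an exact CS for the running ATE under every design.*

*For (b) and (c), run Thompson sampling on independent outcomes $Y_t(w)\sim\mathrm{Bernoulli}(\mu_w)$, with fixed distinct $\mu_0,\mu_1\in(0,1)$. Fix $\zeta\in(0,1)$.*

*(b) The stopping time $T_\alpha$ of the sign rule is finite almost surely, and*
$$\mathbb P\big(T_\alpha\le\exp(\alpha^{-1-\zeta})\big)\to1\quad\text{as }\alpha\to0 .$$

*(c) Take any family of CSs for the running ATE, indexed by $\alpha$, that have coverage $1-\alpha$ under Thompson sampling on all binary tables. Their stopping times satisfy*
$$\mathbb P\big(T_\alpha\le\exp(\alpha^{-1+\zeta})\big)\to0\quad\text{as }\alpha\to0 .$$

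Both bounds come from one relation. Say $\mu_0<\mu_1$, and let $f_\mu$ be the Bernoulli mass function. Late in the experiment, a control outcome $y$ multiplies the inverse propensity of control by approximately

$$\ell(y)=\frac{f_{\mu_0}(y)}{f_{\mu_1}(y)}=1+\beta(\mu_1-y),\qquad\beta=\frac{\mu_1-\mu_0}{\mu_1(1-\mu_1)}.\tag{1}$$

The first expression makes likelihood ratios telescope. Little evidence can then accumulate against a recent reversal of the effect, which gives (c). The second expression makes the sum of the $Z_s$ telescope. That sum then has large jumps yet never falls far below zero, which gives (b).

## 6 Recommendations for Setting $\delta_t$

*Example 1: Little forced exploration.* For the running ATE, $\delta_t=1/(t\log^\kappa(et))$ supports the finite stopping guarantee exactly when $\kappa\le1/2$. At $\kappa=1/2$, the expected number of forced assignments among $n$ units is asymptotic to $2\sqrt{\log n}$.

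*Example 2: Launch decisions.* For the next $\lceil t^b\rceil$ units, $\delta_t=t^{-\kappa}$ supports the guarantee exactly when $\kappa\le(1+b)/2$. Shorter deployment windows require more exploration.

*Example 3: Speed.* A manager who needs a prompt answer should keep polynomial mixing. For the i.i.d. outcomes of Theorem 3, stopping times as $\alpha\to0$ compare as follows.

| Design | Coverage required for | Stopping time |
|---|---|---|
| MAD with $\delta_t=t^{-\kappa}$, $0\le\kappa<1$ | all tables | $O(\log^{1/(1-\kappa)}(1/\alpha))$ |
| Thompson sampling | i.i.d. outcomes only, target $\mu_1-\mu_0$ | $\alpha^{-O(1)}$ |
| Thompson sampling | all binary tables | $\exp(\alpha^{-1+o(1)})$ |

The first two rows are standard upper bounds. The first follows from Freedman's inequality with a union bound over time. The second follows from Hoeffding's inequality, a union bound and Lemma C.1(a).

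## 7 Conclusion

For two arms, bounded outcomes and a nonincreasing schedule, a single series decides whether the MAD admits exact inference with guaranteed stopping. The same criterion applies to past and to future units. On i.i.d. Bernoulli outcomes, Thompson sampling explores enough to stop without mixing, but the time required is essentially exponential in $1/\alpha$. This gives an information-theoretic reason to mix.

## References

Abbasi-Yadkori, Y., Bartlett, P., Gabillon, V., Malek, A. and Valko, M. (2018). Best of both worlds: Stochastic & adversarial best-arm identification. *COLT*.

Auer, P. and Chiang, C.-K. (2016). An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*.

Blackwell, D. and Ferguson, T. (1968). The Big Match. *Ann. Math. Statist.*

Deliu, N., Williams, J. and Villar, S. (2021). Efficient inference without trading-off regret in bandits: An allocation probability test for Thompson sampling. arXiv:2111.00137.

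Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory*.

Foster, D. and Stine, R. (2008). α-investing: A procedure for sequential control of expected false discoveries. *JRSS B*.

Ham, D. W., Bojinov, I., Lindon, M. and Tingley, M. (2022). Design-based confidence sequences. arXiv:2210.08639.

Han, Q. (2026). Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.

Howard, S., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*

Li, X. and Zhao, A. (2026). Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998.

Liang, B. and Bojinov, I. (2023). An experimental design for anytime-valid causal inference on multi-armed bandits. arXiv:2311.05794.

*Limit laws for Beta-Bernoulli multi-armed bandits with Thompson sampling.* Preprint, arXiv:2612.47415.

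Molitor, D. and Gold, S. (2025). Anytime-valid inference in adaptive experiments: Covariate adjustment and balanced power. arXiv:2506.20523.

Qiao, M. and Valiant, G. (2019). A theory of selective prediction. *COLT*.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*

Sahu, S. and Wells, M. (2026). The price of current-effect inference in nonstationary multi-armed bandits. arXiv:2610.29982.

Wang, Z., Hong, H., Li, C., Li, H., Zhang, Z. and Wang, H. (2025). Design-based bandits under network interference: Trade-off between regret and statistical inference. *NeurIPS*.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS B*.

Waudby-Smith, I., Wu, L., Ramdas, A., Karampatziakis, N. and Mineiro, P. (2024). Anytime-valid off-policy inference for contextual bandits. arXiv:2210.10768.

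---

# SUPPLEMENTARY MATERIAL

## A Proof of Theorem 1(a)

Write $\mathbb E_k$ for expectation given everything that happened before window $k$.

**Lemma A.1.** *Under the MAD with nonincreasing $\delta_t$,*
$$1-d_k(x)-1/|J_k|\le\mathbb E_kX_k(x)\le1-d_k(x),\qquad\mathbb E_kX_k(x)^2\le112/\lambda_k^2 .$$

*Proof.* Put $n=|J_k|$, $\lambda=\lambda_k$ and $g_i^\pm=1\pm(\tau_i-x)/2$. The $g_i^\pm$ are deterministic because the table is fixed. Conditioning on the history before the later index gives $\mathbb E_k[G_i^+G_j^-]=g_i^+g_j^-$ for $i\ne j$. Hence
$$\mathbb E_kX_k(x)=1-d_k(x)-n^{-2}\sum_{i\in J_k}g_i^+g_i^- .$$
The first claim follows because $g_i^+g_i^-\in[0,1]$.

Let $G_i=G_i^++G_i^-=1+1/(2p_i(W_i))$. Its conditional mean is 2. Since $p_i(w)\ge\lambda/(2n)$, we have $G_i\le2n/\lambda$, so its conditional second moment is at most $4n/\lambda$. The expansion of $(\sum_{i\ne j}G_iG_j)^2$ has at most $n^4$, $4n^3$ and $2n^2$ terms with four, three and two distinct indices, respectively. By successive conditioning, their expectations are at most $16$, $16n/\lambda$ and $16n^2/\lambda^2$. Therefore $\mathbb E_kX_k(x)^2\le16+64/\lambda+32/\lambda^2\le112/\lambda^2$. ∎

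**Lemma A.2.** *The pair rule satisfies $\mathbb P(K<\infty,\ |\tau(J_K)-\hat x|>\epsilon)\le\alpha$. If $\tau(J_k)$ converges, $|J_k|\to\infty$ and $\sum_k\lambda_k^2=\infty$, then $K<\infty$ almost surely.*

*Proof.* Wealth stays positive because $X_k\ge0$ and $q_k(x)\le R_{k-1}(x)/2$. For every $N$,
$$0\le\sum_xR_{K\wedge N}(x)=\eta+\sum_{k\le N}\sum_x\mathbf 1\{K\ge k\}\,q_k(x)\big(X_k(x)-1+\eta\big).$$
The factor $\mathbf 1\{K\ge k\}q_k(x)$ is known before window $k$, and its mean is $\mathbb P(K=k,\hat x=x)$. Taking expectations and using Lemma A.1 gives
$$\mathbb E\big[d_K(\hat x)\mathbf 1\{K\le N\}\big]\le\eta+\eta\,\mathbb P(K\le N)\le2\eta.$$
Let $N\to\infty$. Markov's inequality bounds the error probability by $8\eta/\epsilon^2=\alpha$.

For the second claim, fix $x\in\mathcal X$ within $\sqrt\eta$ of $\lim_k\tau(J_k)$, and let $D_k=X_k(x)-1+\eta$. By Lemma A.1, for large $k$ we have $\mathbb E_kD_k\ge\eta/2$ and $\mathbb E_kD_k^2\le113/\lambda_k^2$. Since $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$,
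$$\mathbb E_k\frac1{1+\gamma_kD_k}\le1-\frac{\gamma_k\eta}2+\frac{226\gamma_k^2}{\lambda_k^2}\le1 .$$
Let $\tilde R_k=R_0(x)\prod_{j\le k}(1+\gamma_jD_j)$. Then $1/\tilde R_k$ is a nonnegative supermartingale from some fixed index on, so $\inf_k\tilde R_k>0$ almost surely.

If the denominator of $q_k$ exceeds 1 for some $k$, then $\sum_{x'}q_k(x')=1$ and $K\le k$. Otherwise $R_k(x)=\tilde R_k$ for all $k$, and $\sum_kq_k(x)\ge(\inf_k\tilde R_k)\sum_k\gamma_k=\infty$. In that case the probability of never selecting, given all the data, is $\prod_k(1-\sum_{x'}q_k(x'))=0$. ∎

*Proof of Theorem 1(a).* For $r=1,2,\dots$, run a copy of the pair rule with level $\alpha2^{-r}$ and accuracy $\epsilon_r=2^{-r}$. Its window endpoints are $t_0=r$ and $t_k=t_{k-1}+g(t_{k-1})$, where $g$ depends on the target.

* For the deployment ATE, take $g(t)=h_t$, and report $\hat x\pm\epsilon_r$ at time $t_{K-1}$.
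* For the running ATE, take $g(t)=(2^{r+1}-1)t$, and report $\hat x\pm2\epsilon_r$ at time $t_K$. The extra width suffices because $|\bar\tau_{t_k}-\tau(J_k)|\le2t_{k-1}/t_k=\epsilon_r$.

Let $I_t$ be the intersection of $[-1,1]$ with all intervals reported at time $t$. Lemma A.2 and a union bound show that this is an exact CS.

Suppose $\theta_t\to\theta_\infty$. For either target and each $r$, we have $\tau(J_k)\to\theta_\infty$, $|J_k|\to\infty$ and $|J_{k+1}|\le C|J_k|$ for some constant $C$. By monotonicity of $g$ and $\delta$,
$$\sum_{t\in J_{k+1}}h_t\delta_t^2\le\sum_{t\in J_{k+1}}g(t)\delta_t^2\le|J_{k+1}|\,|J_{k+2}|\,\delta_{t_k}^2\le C^3\big(|J_k|\delta_{t_k}\big)^2 .$$
Thus $\sum_k\lambda_k^2=\infty$, and every copy reports almost surely.

By the Borel–Cantelli lemma, only finitely many copies report incorrectly. Copy $r$ reports at a time at least $r$, and its interval has length at most $4\epsilon_r$. The reported intervals therefore converge to $\{\theta_\infty\}$. ∎

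## B Proofs of Theorem 1(b) and Theorem 2

*Proof of Theorem 1(b).* Fix $0<\epsilon<(1-2\alpha)/4$ and put
$$\mu=(1-\epsilon)\left(\frac12+\frac\epsilon8\right)+\frac\epsilon4\in\left(\frac14,\ \frac12-\frac\epsilon8\right).$$
Draw all outcomes independently, with $Y_t(1)\sim\mathrm{Bernoulli}(1/2)$ and $Y_t(0)\sim\mathrm{Bernoulli}(\mu)$. Hoeffding's inequality and $h_t/\log t\to\infty$ give $\theta_t\to1/2-\mu>0$ almost surely. It suffices to show that $T=\infty$ has positive probability under this law. Suppose instead that $T<\infty$ almost surely.

**Two laws for the table.** Let $A=\lceil32/\epsilon\rceil$. Take $g(t)=(A-1)t$ for the running ATE and $g(t)=h_t$ for the deployment ATE. For a large integer $t_0$, define $t_k=t_{k-1}+g(t_{k-1})$ and the blocks $B_0=(0,t_0]$ and $B_k=(t_{k-1},t_k]$. Below, $o(1)$ refers to $t_0\to\infty$.

Under both laws, the $Y_t(1)$ are independent fair coins and $Y_t(0)=Y_t(1)$ on $B_0$.

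* Under $P$, $Y_t(0)=0$ on $B_1$, and later control outcomes are i.i.d. $\mathrm{Bernoulli}(\mu)$.
* Under $Q$, $Y_t(0)=1$ on $B_1$, and each later block is independently *reversed* with probability $1-\epsilon$. Given these choices, the later control outcomes are independent Bernoulli variables with mean $1/2+\epsilon/8$ in reversed blocks and $1/4$ in the others. We count $B_0$ and $B_1$ as reversed.

The law $P$ is absolutely continuous with respect to the i.i.d. law, so $P(T<\infty)=1$.

**The data rarely distinguish the laws.** The assignments are independent of each other and of the table, with $\mathbb P(W_t=0)=\delta_t/2$. Let $\mathcal S$ be the event that $B_1$ has no control unit and every later block has at most one. By the Cauchy–Schwarz inequality,
$$\rho:=\sum_{k\ge1}\Big(\sum_{t\in B_k}\delta_t\Big)^2\le\sum_{t>t_0}g(t)\delta_t^2=o(1).$$
Hence $\mathbb P(\mathcal S^c)\le\sqrt\rho+\rho=o(1)$.

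Under $Q$, a single control outcome from a block $B_k$ with $k\ge2$ is $\mathrm{Bernoulli}(\mu)$. Given any assignment sequence in $\mathcal S$, the whole observed record therefore has the same law under $P$ and $Q$. Given such a record and the analyst's randomness, the block types are independent under $Q$. Each block is unreversed with conditional probability at most
$$\epsilon\max\left\{\frac{1/4}\mu,\ \frac{3/4}{1-\mu}\right\}\le2\epsilon.\tag{2}$$

**The targets have opposite signs.** For $t\in B_k$, define the *relevant* blocks to be $B_{k-1}$ and $B_k$ for the running ATE (only $B_0$ if $k=0$), and $B_k$ and $B_{k+1}$ for the deployment ATE. Each of the following events has probability $1-o(1)$.

* Under $P$, $\theta_t\ge0$ for all $t$.
* Under $Q$, $\theta_t\le0$ for all $t$ whose relevant blocks are reversed.

To see this, note that both signs hold surely if $\theta_t$ averages only over $B_0\cup B_1$. For any other $t$ we have $t>t_0$, and the mean of $\theta_t$ under $P$ is at least $\epsilon/16$. Under $Q$, given block types for which the relevant blocks are reversed, its mean is at most $-\epsilon/16$. For the running ATE, this last bound holds because at most $t/A$ units precede the relevant blocks and $2/A-\epsilon/8\le-\epsilon/16$. Hoeffding's inequality bounds each total failure probability by $\sum_{t>t_0}\exp(-h_t\epsilon^2/512)=o(1)$.

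**Conclusion.** Let $E^+$ and $E^-$ be the events that $T<\infty$ and $I_T$ lies in $(0,\infty)$ and $(-\infty,0)$, respectively. Since $I_T$ is an interval, $P(E^+\cup E^-)=1$. Coverage under $P$ gives $\alpha\ge P(E^-)-o(1)$.

The time $T$ is a function of the record and the analyst's randomness. Coverage under $Q$ and (2) therefore give
$$\alpha\ge(1-4\epsilon)\,Q(\mathcal S\cap E^+)-o(1)\ge P(E^+)-4\epsilon-o(1).$$
Adding the two bounds yields $2\alpha\ge1-4\epsilon-o(1)$, which contradicts the choice of $\epsilon$. ∎

*Proof of Theorem 2.* Repeat the proof for the running ATE with $\epsilon<(1-2\alpha)/(4m)$. In the blocks $B_k$ with $k\ge2$, let $Q$ redraw the type after every control assignment, as well as at the start of the block. This is a mixture of responsive outcome rules, so coverage still applies.

Let $\mathcal S$ now require no control unit in $B_1$ and fewer than $m$ in each later block. By Hölder's inequality,
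$$\sum_{k\ge1}\Big(\sum_{t\in B_k}\delta_t\Big)^m\le A^{m-1}\sum_{t>t_0}t^{m-1}\delta_t^m=o(1),$$
so $\mathbb P(\mathcal S^c)=o(1)$.

Given assignments in $\mathcal S$, each block $B_k$ with $k\ge2$ splits into at most $m$ segments. The segments have independent types, and each contains at most one control unit. The record again has the same law under $P$ and $Q$, and (2) holds for each segment. Call a block reversed if all its segments are. Given the record, both relevant blocks are reversed with probability at least $1-4m\epsilon$. The sign bounds hold as before, conditionally on the assignments and types. We obtain $2\alpha\ge1-4m\epsilon-o(1)$, a contradiction. ∎

## C The Propensities of Thompson Sampling

By symmetry, assume $\mu_0<\mu_1$ in the proofs of Theorem 3(b) and (c). Write $p_t=p_t(0)$. Realize the experiment so that $W_t=0$ exactly when $U_t\le p_t$, where the $U_t$ are i.i.d. uniform. Each arm reads its successive outcomes from its own independent i.i.d. list.

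Let $s_n$ and $\xi_n$ be the time and outcome of the $n$th control assignment, and let $S_n=\xi_1+\dots+\xi_n$. Let $n(t)$ be the number of control assignments before time $t$.

After $S$ successes in $n$ trials, the posterior probability that an arm's mean exceeds $x$ is
$$\mathbb P(\mathrm{Bin}(n+1,x)\le S).\tag{3}$$
Let $\pi_n$ be the value of (3) at $S=S_n$ and $x=\mu_1$. Write $L=\log\log t$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $(\mu_0,\mu_1)$ and may change from line to line.

**Lemma C.1.** *Almost surely, the following hold for all sufficiently large $t$ and $n$.*

*(a) $c\log t\le n(t)\le C\log t$, $\ p_t\le t^{-c}$, and $p_t=\pi_{n(t)}(1+O(t^{-1/5}))$.*

*(b) $\pi_{n-1}/\pi_n=\ell(\xi_n)(1+O(n^{-1/3}))$, with $\ell$ as in (1).*

*(c) $s_{n+1}-s_n\le5(\log n)/\pi_n$.*

*(d) $\min_{s\le t}p_s\ge t^{-1}e^{-C\sqrt L}$.*

*(e) The interval $(t/\log t,t]$ contains at most $CL$ control units.*

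*(f) For each $v\in[2t/\log t,t]$, some interval $[s_i,s_{i+1})$ overlaps $(v/2,v]$ in length at least $v/(CL)$ and has $\pi_i\le CL^2/v$.*

*Proof.* **Preliminaries.** Both arms are assigned infinitely often. Otherwise one posterior would freeze while the other concentrated at a point of $(0,1)$. Then $p_t$ would converge to a limit in $(0,1)$, and the sequence $(U_t)$ would still produce both assignments infinitely often. By the law of the iterated logarithm, each arm's sample mean after $n$ observations is eventually within $n^{-1/3}$ of its true mean.

Apply Hoeffding's inequality to (3) for both arms at $x=(\mu_0+\mu_1)/2$. For large $t$ this gives
$$p_t\le e^{-cn(t)}+e^{-c(t-1-n(t))}.$$
So $p_t\to0$, hence $n(t)/t\to0$, and hence $p_t\le2e^{-cn(t)}$. By Borel–Cantelli, $U_t>t^{-2}$ eventually. A late control assignment thus requires $2e^{-cn(t)}>t^{-2}$, which proves $n(t)\le C\log t$.

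The treatment posterior puts mass at most $2e^{-c\sqrt t}$ outside $\mu_1\pm t^{-1/4}$, again by (3) and Hoeffding's inequality. For $x$ in this range and $n=n(t)$, each binomial term in (3) is within a factor $1+O(t^{-1/5})$ of its value at $\mu_1$. Also $\pi_n\ge(1-\mu_1)^{n+1}\ge t^{-C}$. Integrating (3) over the treatment posterior gives $p_t=\pi_{n(t)}(1+O(t^{-1/5}))$.

**Part (b).** Let $\phi_n$ be the mass of $\mathrm{Bin}(n+1,\mu_1)$ at $S_n$. The ratio of the mass at $j-1$ to the mass at $j$ is $j(1-\mu_1)/((n+2-j)\mu_1)$, which increases in $j$. For $S_n-\sqrt n\le j\le S_n$ it equals $r+O(n^{-1/3})$, where
$$r=\frac{\mu_0(1-\mu_1)}{\mu_1(1-\mu_0)}<1.$$
Comparison with geometric series from above and below gives $\pi_n=\phi_n(1+O(n^{-1/3}))/(1-r)$. Finally,
$$\frac{\phi_{n-1}}{\phi_n}=\frac{S_n}{(n+1)\mu_1}\ \text{ if }\xi_n=1,\qquad \frac{\phi_{n-1}}{\phi_n}=\frac{n+1-S_n}{(n+1)(1-\mu_1)}\ \text{ if }\xi_n=0 ,$$
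which proves (b).

**Part (c) and the rest of (a).** Condition on the past at time $s_n$. The probability that none of the next $\lceil4(\log n)/\pi_n\rceil$ uniforms is below $\pi_n/2$ is at most $n^{-2}$. Eventually $p_t\ge\pi_n/2$ on $(s_n,s_{n+1}]$, so Borel–Cantelli gives (c).

Let $D=\mathbb E\log\ell(\xi_1)$. This is a Kullback–Leibler divergence between distinct laws, so $D>0$. By (b) and the strong law, $\log(1/\pi_n)\sim Dn$. Part (c) then gives $s_{n+1}\le e^{2Dn}$ eventually. Since $t\le s_{n(t)+1}$, we get $n(t)\ge c\log t$, and hence $p_t\le t^{-c}$.

**Part (d).** By (a) and (b), there is a constant $\rho\in(0,1)$ such that $p_u\ge\rho\,p_{s_n}$ for all $u\in(s_n,s_{n+1}]$ once $n\ge n_0$, where $n_0$ is random. Let $t=2^k$ be so large that $p_u>1/t$ for all $u\le s_{n_0}$.

Suppose $p_s\le\rho^m/t$ for some $s\le t$. The sequence $p_{s_{n_0}},\dots,p_{s_{n(s)}},p_s$ starts above $1/t$, and each term is at least $\rho$ times the preceding one. Before its last term, it must therefore visit each interval $(\rho^{j+1}/t,\rho^j/t]$ for $0\le j<m$. So there are distinct times $u_0,\dots,u_{m-1}\le t$ with $U_{u_j}\le\rho^j/t$.

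By a union bound, such times exist with probability at most $\rho^{m(m-1)/2}$. This is summable in $k$ for $m=\lceil C\sqrt{\log k}\rceil$ with $C$ large. Borel–Cantelli proves (d) for powers of two, and rounding up proves it for all large $t$.

**Part (e).** Put $n'=n+\lceil C_1\log n\rceil$ for a large constant $C_1>10/D$. By Hoeffding's inequality and Borel–Cantelli, eventually
$$\sum_{j<i\le n'}\log\ell(\xi_i)\ge\tfrac34D(n'-j)\quad\text{for all }j\le n .$$
The errors in the logarithm of (b) tend to zero. Their sum over this range is thus at most $D(n'-j)/4$ in absolute value, plus a finite random constant. Hence, for large $n$, we have $\pi_{n'}\le n^{-5}\pi_j$ for all $j\le n$. Summing (c) gives $s_{n+1}\le n^{-3}/\pi_{n'}$ eventually.

Now let $n$ be the number of control units up to time $t/\log t$. Then $s_{n+1}>t/\log t$, and $n$ is of order $\log t$ by (a). Hence $\pi_{n'}\le C/(t\log^2t)$. If $s_{n'}<t$, then $p_{s_{n'}+1}\le2\pi_{n'}$ would contradict (d). So the interval contains at most $n'-n\le CL$ control units.

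**Part (f).** By (e), control times cut $(v/2,v]$ into at most $CL+1$ pieces. Take the longest piece and apply (c), noting that $\log i\le CL$ by (a). ∎

## D Proof of Theorem 3(a) and (b)

Within window $k$, abbreviate $t=t_k$ and $a=a_k$. Call the window *misleading* if
$$\sum_{s\in J_k}\big(Y_s(w_k)-Y_s(1-w_k)\big)\le t_{k-1}.$$
For a fixed table, this event is determined before the window begins. If the window is not misleading, then $\bar\tau_{t_k}$ strictly favors the leader, since the earlier effects sum to at most $t_{k-1}$ in absolute value.

**Lemma D.1.** *For every design and table, a misleading window fails with conditional probability at least $a^{-2}$, given the past.*

*Proof.* By symmetry take $w_k=1$, and let $f$ be the conditional probability of failure. Let $\sigma$ be the first $u\ge t_{k-1}$ at which one of the following occurs: $u=t$, or $\sum_{t_{k-1}<s\le u}Z_s<-t/a$, or $\min_wp_{u+1}(w)<1/(at)$. This is a stopping time.

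For $t_{k-1}<s\le\sigma$, both propensities are positive and $|Z_s|\le at$. Hence
$$M_u=\sum_{t_{k-1}<s\le u\wedge\sigma}(Z_s-\tau_s)$$
is a martingale with mean zero.

On every path, $M_t\ge-t/a-at-t\ge-2at$. If the window passes, then $\sigma=t$ and $M_t\ge-t/a-t_{k-1}\ge-2t/a$. Therefore
$$\mathbb E|M_t|=2\,\mathbb E\max\{-M_t,0\}\le4t/a+4atf .$$
If the window passes, (P3) also gives an increment of $M$ of size at least $20t/a-1\ge18t/a$. So $\max_u|M_u|\ge9t/a$ in that case. Doob's maximal inequality yields $1-f\le(4+4a^2f)/9$. Since $a\ge3$, we conclude that $f\ge5/(9+4a^2)\ge a^{-2}$. ∎

*Proof of Theorem 3(a).* An error requires heads on a misleading window. By Lemma D.1, the error probability is at most
$$\mathbb E\sum_kq_k\mathbf 1\{k\text{ is misleading}\}\le\alpha\,\mathbb E\sum_k2^{-F_{k-1}-1}\mathbf 1\{k\text{ fails}\}\le\alpha ,$$
because the $j$th failure contributes $2^{-j}$ to the last sum. ∎

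*Proof of Theorem 3(b).* We first show that almost surely all late windows pass. We have $\log t_k=k^{1+o(1)}$, so $L\sim\log k$ and $a=\exp((1+o(1))L^{2/3})$. Consequently,
$$e^{C\sqrt L}=o(a),\qquad a=(\log t)^{o(1)},\qquad J_k\subset(t/\log t,t]\ \text{ for large }k.\tag{4}$$
Eventually $w_k=1$ and $\hat\mu_k=\mu_1+O(t^{-1/4})$.

**(P1).** This follows from Lemma C.1(d), (4) and $p_s(1)\to1$.

**(P2).** The treated units contribute $\sum(Y_s-\hat\mu_k)/(1-p_s)$ to a partial sum. By the law of the iterated logarithm and $p_s\le s^{-c}$, this contribution is $O(t^{1-c})=o(t/a)$, uniformly over partial sums.

For a control time $s_j\in J_k$, Lemma C.1(a), (b) and (1) give
$$Z_{s_j}=\frac{\mu_1-\xi_j+O(t^{-1/6})}{\pi_{j-1}},\qquad\frac1{\pi_j}-\frac1{\pi_{j-1}}=\frac{\beta(\mu_1-\xi_j)+O((\log t)^{-1/3})}{\pi_{j-1}} .$$
By parts (d) and (e), there are at most $CL$ such times, and each has $1/\pi_{j-1}\le te^{C\sqrt L}$. Let $i$ be the number of control units before $J_k$. The control contribution to any partial sum telescopes:
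$$\sum_{j=i+1}^{i'}Z_{s_j}=\frac1\beta\left(\frac1{\pi_{i'}}-\frac1{\pi_i}\right)+O\big(tLe^{C\sqrt L}(\log t)^{-1/3}\big).$$
The error term is $o(t/a)$ by (4). Part (d) at time $t_{k-1}+1$ gives $1/\pi_i\le te^{C\sqrt L}/a^2=o(t/a)$. Since $1/\pi_{i'}>0$, (P2) holds.

**(P3).** Lemma C.1(f) with $v=t$, together with (a) and (b), gives a control time $s_i\le t$ with $p_{s_i}\le CL^2/t$. By (d), every $s\le t_{k-1}$ has $p_s\ge a^2e^{-C\sqrt L}/t$, which is larger. Hence $s_i\in J_k$. Since $\hat\mu_k\to\mu_1\in(0,1)$ and outcomes are binary, $|Z_{s_i}|\ge ct/L^2\ge20t/a$.

Thus $F_\infty=\lim_kF_k$ is finite almost surely, and its law does not depend on $\alpha$. Given the data, the coins are independent with $q_k\ge\alpha a_k^{-2}2^{-F_\infty-1}$. Any head excludes zero, so
$$\mathbb P(T_\alpha>t_N)\le\mathbb E\exp\big(-\alpha Na_N^{-2}\,2^{-F_\infty-1}\big).$$
Here $Na_N^{-2}=N^{1-o(1)}$. Letting $N\to\infty$ shows that $T_\alpha<\infty$ almost surely.

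For $N=\lceil\alpha^{-1-\zeta/2}\rceil$, the bound tends to zero as $\alpha\to0$ by dominated convergence. Moreover, $\log t_N=N^{1+o(1)}\le\alpha^{-1-\zeta}$ for small $\alpha$. ∎

## E Proof of Theorem 3(c)

Let $P$ be the i.i.d. law, with $\mu_0<\mu_1$, and fix $0<\nu\le(1-\mu_1)/2$. For $k\ge2$, set
$$t=2^{k+1},\qquad v=\nu2^k/4,\qquad m=\lceil\log^2k\rceil,\qquad\mathcal U_k=\{jv/m:1\le j\le m\}.$$
Let $E_k$ be the event that $I_s\subset(0,\infty)$ for some $s\in(2^k,2^{k+1}]$.

**Alternative laws.** For $u\in\mathcal U_k$, let $Q_u$ agree with $P$ except that control outcomes after time $u$ have mean $\mu_1+\nu$. For $s>2^k$, the mean of $\bar\tau_s$ under $Q_u$ is at most $2u/s-\nu\le-\nu/2$. Coverage and Hoeffding's inequality give
$$Q_u(E_k)\le\alpha+2^ke^{-2^k\nu^2/8}.\tag{5}$$
The assignment rule is the same under both laws. The likelihood ratio of $P$ to $Q_u$, for $H_t$ together with the analyst's randomness, is therefore
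$$\Lambda_{u,k}=\prod_{j:\,u<s_j\le t}\frac{f_{\mu_0}(\xi_j)}{f_{\mu_1+\nu}(\xi_j)} .$$

**Some alternative is nearly as likely as $P$.** We claim that there is a constant $C_2$, not depending on $\nu$, such that the event
$$\mathcal G_k=\Big\{\min_{u\in\mathcal U_k}\Lambda_{u,k}\le k^{C_2\nu}\Big\}$$
holds for all large $k$, $P$-almost surely.

Take $i$ from Lemma C.1(f). Since $L\sim\log k$, the overlap in (f) is eventually longer than the grid spacing $v/m$. So some $u\in\mathcal U_k$ lies in $[s_i,s_{i+1})\cap(v/2,v]$.

Let $i'$ be the number of control units up to time $t$. Part (e) gives $i'-i\le CL$, and parts (a) and (d) give $\pi_{i'}\ge t^{-1}e^{-C\sqrt L}$. Also $f_{\mu_1}/f_{\mu_1+\nu}\le e^{C\nu}$. By part (b), the product of the $\ell(\xi_j)$ for $i<j\le i'$ equals $\pi_i/\pi_{i'}$ up to a factor $1+O(L(\log t)^{-1/3})$. Hence, for large $k$,
$$\Lambda_{u,k}\le2e^{C\nu L}\,\frac{\pi_i}{\pi_{i'}}\le\frac{CL^2}\nu\,e^{C\nu L+C\sqrt L}\le k^{C_2\nu}.$$
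This proves the claim.

A change of measure, (5) and a union bound over $\mathcal U_k$ now give
$$P(E_k\cap\mathcal G_k)\le\lceil\log^2k\rceil\,k^{C_2\nu}\big(\alpha+2^ke^{-2^k\nu^2/8}\big).\tag{6}$$

**Summing over scales.** Fix $k_*\ge2$ and put $t_*=2^{k_*}$. Consider the law under which $Y_s(0)=Y_s(1)$ are independent fair coins, so that $\bar\tau_s=0$ for all $s$. Under that law, stopping has probability at most $\alpha$. The likelihood ratio of $P$ to that law on $H_{t_*}$ is at most $2^{t_*}$. Hence $P(T_\alpha\le t_*)\le2^{t_*}\alpha$.

By coverage under $P$, some $I_s$ with $s>t_*$ lies in $(-\infty,0)$ with probability at most $\alpha+P(\bar\tau_s<0\text{ for some }s>t_*)$.

Let $N=\lceil2\alpha^{-1+\zeta}\rceil$, so that $2^N\ge\exp(\alpha^{-1+\zeta})$. Combining the two preceding bounds with (6) gives
$$P(T_\alpha\le2^N)\le\alpha\big(2^{t_*}+1+N^{1+C_2\nu}\lceil\log^2N\rceil\big)+e(k_*),$$
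where
$$e(k_*)=P(\bar\tau_s<0\text{ for some }s>t_*)+P\Big(\bigcup_{k\ge k_*}\mathcal G_k^c\Big)+\sum_{k\ge k_*}\lceil\log^2k\rceil\, k^{C_2\nu}\,2^ke^{-2^k\nu^2/8}.$$
The term $e(k_*)$ depends on neither $\alpha$ nor the CS, and it tends to zero as $k_*\to\infty$.

Choose $\nu$ so that $(1+C_2\nu)(1-\zeta)<1$. Letting $\alpha\to0$ and then $k_*\to\infty$ completes the proof. ∎
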